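\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{url}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rm}{R_{\max}}

\title{Logarithmic Sample Complexity of Quantum Policy Gradients\\ using Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Quantum Circuits can serve as softmax policies in Reinforcement Learning. Sequeira, Santos and Barbosa showed that the resulting policy gradient can be estimated from a number of samples that is logarithmic in the number of parameters. Their analysis invokes Hoeffding's inequality once for the trajectories and again for the measurement shots. We give a self-contained proof in three inequalities, which cites no concentration theorem and does not pass through Hoeffding's lemma. The softmax score has variance at most a quarter of its squared worst-case bound, and this margin lets the estimate $e^u\le 1+u+u^2$ deliver the full result, with a slightly better constant. The proof is unchanged when each derivative is replaced by a single measurement outcome, so shot noise needs no separate concentration argument.
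\end{abstract}

\section{Introduction}\label{sec:intro}

In Reinforcement Learning (RL), policy gradient methods improve a parameterized policy along a direction estimated from sampled trajectories \cite{williams,sutton}. When the policy is a Variational Quantum Circuit (VQC) \cite{jerbi21,ssb}, this estimate has two sources of error: the trajectories are random, and so are the measurements used to differentiate the circuit.

The main theoretical result of Sequeira, Santos and Barbosa \cite[Lemma 4.1]{ssb} concerns a softmax VQC policy with $k$ parameters and inverse temperature $\beta$. For horizon $T$, discount $\gamma$ and rewards bounded by $\Rm$, it says that $N$ trajectories, containing
\begin{equation}\label{eq:source}
 NT=\mathcal{O}\!\left(\frac{8\beta^2\Rm^2T^3}{\epsilon^2(1-\gamma)^4}\log\frac{2k}{\delta}\right)
\end{equation}
visited states, give every coordinate of the gradient to within $\epsilon$ with probability at least $1-\delta$. A companion result \cite[Lemma 4.2]{ssb} counts the measurement shots.

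This paper contributes:
\begin{itemize}
\item A short proof of \eqref{eq:source} from first principles, for the same estimator and all values of the parameters. It gives $36/5$ in place of $8$, and $(1-\gamma)^2$ in place of $(1-\gamma)^4$.
\item The removal of the second stage of the analysis. The same proof shows that one shot per parameter and visited state achieves the same accuracy from the same number of trajectories.
\end{itemize}

Section \ref{sec:related} describes earlier proofs and the origin of the ideas used here. Section \ref{sec:pg} fixes the estimator, and Section \ref{sec:qpg} defines the quantum policy and states the results. Section \ref{sec:simpl} compares the proofs, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}.

\section{Related Work}\label{sec:related}

Sequeira et al.\ \cite{ssb} bound the range of the single-trajectory estimator, then apply Hoeffding's inequality \cite{hoeffding} and a union bound. They repeat the last two steps for the shifted expectation values. Jerbi et al.\ \cite[Lemma 3]{jerbi21} show how errors in such values propagate to the gradient of the log-policy. The simplest earlier proof of the sample bound that we know is that of Jerbi, Cornelissen, Ozols and Dunjko \cite[Theorem 4.1 and Lemma C.1]{jerbi22}, for general policies with bounded score. It also rests on Hoeffding's inequality, and it already has the factor $(1-\gamma)^{-2}$, so that improvement over \eqref{eq:source} is not ours. Recent work follows the same route \cite{veeravalli}.

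The ingredients of our proof are individually known. Bounding an exponential moment through the variance goes back to Bernstein; the elementary form used here appears, for example, in Levchenko's account of a proof presented by Vu \cite{levchenko}. Papini et al.\ use variance-sensitive inequalities to choose batch sizes for policy gradients \cite{papini17}, and bound the variance of REINFORCE through the second moment of the score \cite{papini19}. The parameter-shift rule is from \cite{mitarai,schuld}. Unbiased single-shot gradient estimators are due to Harrow and Napp \cite{harrow} and Sweke et al.\ \cite{sweke}, and the latter also choose the shift at random. What we add is the observation that one pair of moment bounds makes Hoeffding's lemma unnecessary at no cost in the constant, and that this pair is unaffected by shot noise.

\section{Policy Gradients}\label{sec:pg}

Let $\pi(a\mid s,\theta)$ be a policy on a finite action set $A$, with $\theta\in\mathbb{R}^k$ fixed. A trajectory $\tau=(s_t,a_t,r_t)_{t=0}^{T-1}$ is generated by drawing each $a_t$ from $\pi(\cdot\mid s_t,\theta)$. Episodes that end early are padded with zero rewards. We assume $|r_t|\le\Rm$, where $\Rm>0$, and $0\le\gamma<1$. The returns then satisfy
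\begin{equation}\label{eq:return}
 G_t(\tau)=\sum_{t'=t}^{T-1}\gamma^{t'-t}r_{t'},
 \qquad |G_t(\tau)|\le\frac{\Rm}{1-\gamma}.
\end{equation}
Given independent trajectories $\tau_1,\dots,\tau_N$, the REINFORCE estimator \cite{williams} analyzed in \cite{ssb} is
\begin{equation}\label{eq:estimator}
 \hat\nabla_\theta J(\theta)=\frac1N\sum_{i=1}^N g(\tau_i),
 \qquad
 g(\tau)=\sum_{t=0}^{T-1}G_t(\tau)\,\nabla_\theta\log\pi(a_t\mid s_t,\theta).
\end{equation}
As in \cite{ssb}, its target is the expected policy gradient $\nabla_\theta J(\theta):=\E\,g(\tau)$, and a sample is a visited state, so there are $NT$ samples. Errors are measured in the norm $\|x\|_\infty=\max_j|x_j|$, which is the norm controlled by the coordinatewise argument of \cite{ssb}.

\section{Quantum Policy Gradients}\label{sec:qpg}

\subsection{Parameterized model}

A state $s$ is encoded as a unit vector $|s\rangle$ and passed through a circuit $U(\theta)$. Each angle $\theta_j$ occurs in exactly one gate, a Pauli rotation $\cos(\theta_j/2)I-\mathrm{i}\sin(\theta_j/2)P_j$. The encoding and the fixed gates are arbitrary. The preference for an action $b$ is
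\[
 \langle b\rangle_{s,\theta}=\langle s|U(\theta)^\dagger O_b\,U(\theta)|s\rangle,
\]
where the $O_b$ are commuting observables with eigenvalues in $[-1,1]$. This includes the models of \cite{ssb}, where each $O_b$ is $\pm\sigma_z$ on one qubit.

By the form of the gate, a preference depends on $\theta_j$ as $c_0+c_1\cos\theta_j+c_2\sin\theta_j$. Writing $e_j$ for the $j$th coordinate vector, we obtain the parameter-shift rule
\begin{equation}\label{eq:shift}
 d_j(s,b):=\partial_{\theta_j}\langle b\rangle_{s,\theta}
 =\tfrac12\left(\langle b\rangle_{s,\theta+\frac\pi2e_j}-\langle b\rangle_{s,\theta-\frac\pi2e_j}\right)\in[-1,1].
\end{equation}

\subsection{Measurement}\label{sec:measurement}

A \emph{signed shot} for a state $s$ and a parameter $j$ consists of one execution of the circuit. Draw a uniform sign $\xi\in\{-1,1\}$, prepare $U(\theta+\xi\frac\pi2e_j)|s\rangle$, measure all the $O_b$ together, and multiply the outcomes by $\xi$. For each action $b$ this yields a number in $[-1,1]$, whose mean is $d_j(s,b)$ by \eqref{eq:shift}. Every shot uses fresh randomness.

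\subsection{Classical Post-processing}

The policy is the softmax of the preferences, with a fixed $\beta>0$:
\[
 \pi(a\mid s,\theta)=\frac{e^{\beta\langle a\rangle_{s,\theta}}}{\sum_b e^{\beta\langle b\rangle_{s,\theta}}}.
\]
(A negative sign of $\beta$ can be absorbed in the observables.) Differentiating its logarithm gives the score
\begin{equation}\label{eq:score}
 \partial_{\theta_j}\log\pi(a_t\mid s_t,\theta)=\beta z_{t,j},
 \qquad
 z_{t,j}=d_j(s_t,a_t)-\sum_b\pi(b\mid s_t,\theta)\,d_j(s_t,b).
\end{equation}

\subsection{Gradient Estimation}

The main result bounds the number of trajectories.

\begin{restatable}[Number of samples]{lemma}{samplelemma}\label{lem:samples}
Let $\epsilon>0$ and $0<\delta<1$. If
\[
 N\ \ge\ \frac{36}{5}\cdot\frac{\beta^2\Rm^2T^2}{\epsilon^2(1-\gamma)^2}\,\log\frac{2k}{\delta},
\]
then $\|\hat\nabla_\theta J(\theta)-\nabla_\theta J(\theta)\|_\infty\le\epsilon$ with probability at least $1-\delta$.
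\end{restatable}

Since $36/5<8$ and $(1-\gamma)^{-2}\le(1-\gamma)^{-4}$, multiplying by $T$ recovers \eqref{eq:source}, including its explicit constant. Appendix \ref{app:samples} contains the proof.

On a quantum device the derivatives in \eqref{eq:score} have to be measured. This does not weaken the guarantee.

\begin{restatable}[Number of circuit evaluations]{lemma}{shotlemma}\label{lem:shots}
For each visited state $s_t$ and each parameter $j$, replace $d_j(s_t,\cdot)$ in \eqref{eq:score} by the average of $m\ge1$ signed shots, using $mNT$ shots per parameter in all.
\begin{enumerate}
\item[(a)] Lemma \ref{lem:samples} holds for the resulting estimator, with the same target $\nabla_\theta J(\theta)$. In particular, $m=1$ suffices.
\item[(b)] Let $\epsilon'>0$, $0<\delta'<1$ and $m\ge\frac{36}{5}(\epsilon')^{-2}\log(2k/\delta')$. For any given visited state and action, all $k$ estimated derivatives are within $\epsilon'$ of their exact values with probability at least $1-\delta'$.
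\end{enumerate}
\end{restatable}

Part (b) is the guarantee derived in the proof of \cite[Lemma 4.2]{ssb}, where the stated count is $\mathcal{O}(|A|NT(\epsilon')^{-2}\log(2k/\delta'))$. Part (a) shows that this intermediate accuracy is not needed to estimate the policy gradient. Appendix \ref{app:shots} contains the proof.

The count in \cite{ssb} must be read per parameter, since each parameter has its own shifted circuits. We do not claim a total shot count logarithmic in $k$; ours is $kmNT$. Also, as in \cite{ssb}, the probabilities $\pi(\cdot\mid s_t,\theta)$ are treated as available, and only the shots spent on derivatives are counted.

\section{Comparison of the proofs}\label{sec:simpl}

The earlier proofs are brief on the page because they cite Hoeffding's inequality, and that citation carries the probabilistic content of the result. To see this, take $k=T=\beta=\Rm=1$ and $\gamma=0$. Use one qubit with $|s\rangle=|0\rangle$ and $U(\theta)=e^{-\mathrm{i}\theta\sigma_y/2}$, and let $O_a=a\sigma_z$ for $a\in\{-1,1\}$. At $\theta=-\pi/2$ the policy is uniform and the score of $a$ equals $a$. Let the reward be $aY$, where $Y$ is any independent random variable in $[-1,1]$. Then \eqref{eq:estimator} is the sample mean of $Y$. Thus \eqref{eq:source} implies Hoeffding's inequality for identically distributed variables, up to the constant in the exponent. We therefore compare complete arguments, with the proof of that inequality included. Two steps disappear.
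\begin{itemize}
\item \textbf{Hoeffding's lemma.} The proofs in \cite{ssb,jerbi22} depend on the sharp bound for the exponential moment of a bounded variable. It is usually obtained by passing to a two-point or exponentially tilted law, bounding the second derivative of the log-moment generating function, and applying Taylor's theorem. Here the single line \eqref{eq:mgf} takes its place.
\item \textbf{The second stage for shots.} The earlier treatment estimates each derivative accurately, by another concentration bound and union bound \cite{ssb}, and the errors must then be carried through the score \cite{jerbi21}. Lemma \ref{lem:shots}(a) uses none of these steps.
\end{itemize}

We keep the classical device of applying Markov's inequality to a sum of exponentials. The only additional fact is that a variable in $[-1,1]$ has variance at most $1$, and it serves only to secure the constant. Without it, the proof applies to $X/2$ in place of the vector $X$ of Appendix \ref{app:samples}, and gives Lemma \ref{lem:samples} with $144/5$, which is still within the order \eqref{eq:source}.

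\section{Conclusion}\label{sec:concl}

The logarithmic sample complexity of softmax VQC policy gradients follows from two moment bounds on the score and a quadratic bound on the exponential. The circuit enters only by supplying numbers in $[-1,1]$ with the right means, which is why exact derivatives and single shots are covered by one proof.

The returns enter only through the bound in \eqref{eq:return}. The proof therefore also covers the weights $\gamma^tG_t$, for which the mean of the estimator is the exact gradient of the expected discounted return \cite{sutton}. It covers $\gamma=1$ as well, with $T$ in place of $1/(1-\gamma)$. The cost of estimating the action probabilities themselves lies outside both this analysis and that of \cite{ssb}.

\appendix

\section{Proofs of the upper bounds}\label{app}

\subsection{Number of samples}\label{app:samples}

\samplelemma*

\begin{proof}
Put $M=\beta\Rm T/(1-\gamma)$ and $X=g(\tau)/M$. Let $\mu=\E X$, and let $\bar X$ be the average of the $N$ independent copies of $X$.

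Given $s_t$, the quantity $z_{t,j}$ in \eqref{eq:score} is a variable in $[-1,1]$ minus its own mean, so $z_{t,j}^2\le4$ and $\E z_{t,j}^2\le1$. By \eqref{eq:return} and Cauchy--Schwarz, on every trajectory,
\begin{equation}\label{eq:moments}
 X_j^2\le\frac1T\sum_{t=0}^{T-1}z_{t,j}^2,
 \qquad\text{hence}\qquad |X_j|\le2\quad\text{and}\quad\E X_j^2\le1.
\end{equation}
For $|u|\le1$ we have $e^u\le1+u+u^2$, because $\sum_{n\ge2}1/n!<1$. So for $0<\lambda\le\frac12$,
\begin{equation}\label{eq:mgf}
 \E e^{\pm\lambda X_j}\le1\pm\lambda\mu_j+\lambda^2\le e^{\pm\lambda\mu_j+\lambda^2}.
\end{equation}
By independence of the copies, each of the $2k$ variables $e^{\pm\lambda N(\bar X_j-\mu_j)}$ has mean at most $e^{N\lambda^2}$. Their sum exceeds $e^{6N\lambda^2}$ whenever $\|\bar X-\mu\|_\infty>6\lambda$, so Markov's inequality gives
\begin{equation}\label{eq:tail}
 \Prob\left[\|\bar X-\mu\|_\infty>6\lambda\right]\le2k\,e^{-5N\lambda^2}.
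\end{equation}
For $\lambda>\frac12$ this holds trivially, since \eqref{eq:moments} gives $|\bar X_j|\le2$ and $|\mu_j|\le1$. Taking $\lambda=\epsilon/(6M)$ proves the lemma.
\end{proof}

\subsection{Number of circuit evaluations}\label{app:shots}

\shotlemma*

\begin{proof}
(a) Given the trajectory, $g$ is linear in the derivatives and their estimates are unbiased, so the mean of $g$ is unchanged. The estimates lie in $[-1,1]$ and, given $s_t$, those taken at step $t$ are independent of $a_t$. Given $s_t$ and these estimates, $z_{t,j}$ is therefore still a variable in $[-1,1]$ minus its own mean. The $N$ trajectories, each with its own shots, remain independent and identically distributed. The proof of Lemma \ref{lem:samples} now applies word for word.

(b) Inequality \eqref{eq:tail} was derived for the average of independent copies of any vector with $|X_j|\le2$ and $\E X_j^2\le1$. Fix the state and the action, and let $X_j\in[-1,1]$ be the value of one signed shot for parameter $j$. Apply \eqref{eq:tail} with $m$ copies and $\lambda=\epsilon'/6$.
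\end{proof}

\end{document}
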